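# Root-n likelihood regions imply sharp likelihood ratio inequalities in star-shaped models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider independent observations and a model that is star-shaped around the true density, for instance a convex model. We assume that, with probability bounded away from zero, all densities whose log-likelihood exceeds that of the truth minus one lie within Hellinger distance $O(n^{-1/2})$ of the truth. We prove that the maximal log-likelihood ratio $\Lambda_n$ then satisfies $\mathbb P(\Lambda_n\ge x)\le\exp(-x+Cx/\log x)$ for all $n$ and all $x\ge2$, and that $\limsup\Lambda_n/\log\log n\le1$ almost surely. No entropy, smoothness, moment or identifiability condition is added, and the order $x/\log x$ cannot be improved. We also give necessary and sufficient conditions for the assumption, and applications to testing and to mixtures with Markov regime.

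**Résumé :** Pour des observations indépendantes et un modèle étoilé autour de la vraie densité, nous supposons que les régions de vraisemblance ont un rayon de Hellinger en $O(n^{-1/2})$ avec une probabilité minorée. Nous en déduisons, sans hypothèse d'entropie, une inégalité exponentielle optimale et une majoration du logarithme itéré pour le rapport de vraisemblance. Nous caractérisons cette hypothèse et donnons des applications aux tests et aux mélanges à régime markovien.

## 1 Introduction

Let $X_1,X_2,\dots$ have density $f$ with respect to a $\sigma$-finite measure $\nu$, and write $P=f\nu$. The variables are independent except in section 4. Let $\mathcal G$ be a set of probability densities containing $f$. For $g\in\mathcal G$ and $t\in[0,1]$, put

$$r_g=\frac gf,\qquad L_n(g)=\sum_{i=1}^n\log r_g(X_i),\qquad h^2(g)=\int(\sqrt g-\sqrt f)^2d\nu,\qquad g_t=(1-t)f+tg .$$

We study the likelihood ratio statistic and the normalized squared radius of the likelihood region:

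$$\Lambda_n=\sup_{g\in\mathcal G}L_n(g),\qquad R_n=\sup\{nh^2(g):\ g\in\mathcal G,\ L_n(g)>-1\}.\tag{1}$$

Tightness of $R_n$ means that every estimator whose likelihood is nearly as large as that of $f$ is $\sqrt n$-consistent.

The model is *star-shaped* if it contains the segment $\{g_t:0\le t\le1\}$ for each of its elements $g$. Convex models, and in particular nonparametric mixtures, are star-shaped. Any model lies in its *star hull*, the union of these segments. For measurability, we take star-shaped models to be countable unions of segments. A model with a countable subset that is sequentially dense for pointwise convergence reduces to this case by Scheffé's lemma. We allow $g$ to charge $\{f=0\}$.

Under loss of identifiability, Gassiat [5] bounded both the likelihood ratio and the radius of the likelihood region by self-normalized sums of the scores $s_g=(r_g-1)/\|r_g-1\|_2$. Under a bracketing condition on these scores, her assumption (B), she obtained tightness, $\sqrt n$-consistency and local power. To get exponentially small levels, she used a different test and a different assumption. Donsker conditions on scores also underlie the limit theorems of Liu and Shao [8], of Azaïs, Gassiat and Mercadier [1], and of Zhang and Volgushev [15] for star-shaped models.

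Exponential bounds have likewise been derived from entropy conditions [11], [14]. The closest results are those of Gassiat and van Handel [6], which do not require a star shape. Their Theorem A.1 gives a tail bound $Ce^{-x/C}$ under a local bracketing condition. Their Theorem 2.6 gives the iterated logarithm constant under a bracketing condition on Hellinger scores with an envelope in $L^{2+\alpha}$. All these conditions are sufficient ones, and they are hard to check for mixtures.

We show that in a star-shaped model, the exponential and almost sure bounds follow from $\sqrt n$-consistency itself. Either $R_n\to\infty$ in probability along a subsequence, or $R_n$ is tight and

$$\sup_{n\ge1}\mathbb P(\Lambda_n\ge x)\le\exp\Big(-x+C\frac{x}{\log x}\Big),\qquad x\ge2 .\tag{2}$$

Thus $2\Lambda_n$ obeys a bound with the chi-square exponent, at every sample size and in every range of deviation. This resembles the integrability theorems of Fernique and Hoffmann-Jørgensen (see [7]), in which boundedness with positive probability improves itself.

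The main tool is the following inequality. An empty sum is zero.

**Inequality 1.1** *Let $0<\eta\le1$, and let $\mathcal R$ be a countable set of measurable functions with values in $[\eta,\infty)$. Then*

$$\log\mathbb E\sup_{\rho\in\mathcal R}\prod_{i=1}^n\rho(X_i)\le\frac1\eta\max_{0\le m\le n}\mathbb E\sup_{\rho\in\mathcal R}\sum_{i=1}^m(\rho(X_i)-1).$$

It involves no centering, no variance term and no upper bound on the functions. It is a counterpart, for arbitrary samples, of the Gaussian inequality of McMullen [9] and Vitale [13]. It gives a second inequality, which requires no rate of convergence.

**Inequality 1.2** *Let $\mathcal G$ be star-shaped, $B\ge3$, and $\Lambda_n^B=\sup_{g\in\mathcal G}\sum_{i=1}^n\log(r_g(X_i)\wedge B)$. For $0<\lambda<1$,*

$$\log\mathbb E\,e^{\lambda\Lambda_n^B}\le\frac{8B}{(1-\lambda)^2}\max_{m\le n}\mathbb E\Lambda_m^B .$$

Both are proved in section 6. Section 2 contains the main theorem. Section 3 treats the iterated logarithm and the level and power of the likelihood ratio test. Section 4 treats mixtures with Markov regime. Section 5 shows that the remainder in (2) is optimal, that tightness of $\Lambda_n$ cannot replace that of $R_n$, and that the star shape cannot be dropped.

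## 2 Root-n likelihood regions and exponential bounds

As is customary for convex models [11], we use bounded scores. Define

$$\sigma_g=\frac{g-f}{g+f},\qquad S_n(g)=\sum_{i=1}^n\sigma_g(X_i),\qquad Y_n=\sup_{g\in\mathcal G}S_n(g),\qquad F_\delta=\sup_{h^2(g)\le\delta}r_g ,$$

with $\sup\emptyset=-\infty$. Consider the following conditions.

**(R1):** for some finite $M$, $\liminf_n\mathbb P(R_n\le M)>0$.

**(R2):** $R_n=O_{\mathbb P}(1)$.

**(R3):** there are $K\ge1$ and $c>0$ such that, for all $n\ge1$ and $\delta\ge0$,

$$\mathbb E\sup_{h^2(g)\ge\delta}S_n(g)\le K-cn\delta\qquad\text{and}\qquad P(F_\delta>K)\le K\delta .$$

**(R4):** there is $C>0$ such that, for all $n\ge1$ and $0<\varepsilon\le1/2$,

$$\mathbb E\sup_{g\in\mathcal G}\exp\big\{(1-\varepsilon)L_n(g)+e^{-C/\varepsilon}nh^2(g)\big\}\le\exp\big(e^{C/\varepsilon}\big).$$

**Theorem 2.1** *If $\mathcal G$ is star-shaped, then (R1), (R2), (R3) and (R4) are equivalent, and they imply (2). If $\mathbb P(R_n\le M)\ge\pi>0$ for all $n$, the constants in (R3), (R4) and (2) depend only on $M$ and $\pi$.*

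We first collect some elementary facts. Convexity and the bound $\sqrt{g_t}+\sqrt f\le2(\sqrt g+\sqrt f)$ give

$$L_n(g_t)\ge tL_n(g),\qquad \tfrac14t^2h^2(g)\le h^2(g_t)\le th^2(g).\tag{3}$$

In particular $h^2(g_t)/t$ is nondecreasing in $t$. Since $\sigma_g=1-1/r_{g_{1/2}}$,

$$\sigma_g\le\log r_{g_{1/2}},\qquad 0\le Y_n\le\Lambda_n,\qquad \sigma_{g_t}=\frac{t\sigma_g}{1-(1-t)\sigma_g}.\tag{4}$$

The function $v=\sqrt{r_g}-1$ satisfies $Pv=-h^2(g)/2$, $Pv^2\le h^2(g)$ and $v-v^2/(1+v)\le\log(1+v)\le v$. Hence, if $r_g\ge\eta>0$,

$$P\log r_g\ge-3h^2(g)/\sqrt\eta,\qquad P\log^2r_g\le4h^2(g)/\eta .\tag{5}$$

For every real $v\ge-1$,

$$(\sqrt{1+v}-1)^2\le|v|\wedge v^2\le6(\sqrt{1+v}-1)^2 .\tag{6}$$

Finally, we check in section 6 that for $0<\varepsilon<1$, $B>1$ and $0<t\le\varepsilon\min\{1/2,(\log B)/B\}$,

$$(r_g\wedge B)^{1-\varepsilon}-1\le\frac{2(1-\varepsilon)}t\,\sigma_{g_t}.\tag{7}$$

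**Proof.** Markov's inequality shows that (R4) implies (R2), and (R2) clearly implies (R1). Under (R4), if $\log x\ge4C$, the choice $\varepsilon=2C/\log x$ gives

$$\mathbb P(\Lambda_n\ge x)\le\exp(-x+2Cx/\log x+\sqrt x).$$

This proves (2) with constant $4C+1$, the bound being trivial for smaller $x$. Steps 1 to 3 below prove that (R1) implies (R3). Steps 4 to 6 prove that (R3) implies (R4).

Assume (R1). Since $R_n\le2n$, we may enlarge $M\ge1$ so that $\mathbb P(R_n\le M)\ge\pi>0$ for all $n$.

*Step 1: small Hellinger balls.* We show that there is $x_0=x_0(M,\pi)>0$ such that

$$\mathbb P\Big(\sup_{h^2(g)\le\delta}L_m(g)>x_0\Big)\le\frac{\pi m\delta}{2M}\qquad\text{for all }m\ge1,\ \delta\ge0.\tag{8}$$

Put $\tau=\log(4/\pi)>1$ and $D=32\tau M/\pi$. Let $q$ be the probability that $L_m(g)>x_0$ for some $g$ in the shell $\{\delta/2<h^2(g)\le\delta\}$. It suffices to prove $q\le\tau m\delta/D$ and to sum over the radii $2^{-j}\delta$, since densities with $h(g)=0$ contribute nothing.

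We may suppose $0<m\delta<D$. Let $J=\lceil D/(m\delta)\rceil$ and $N=Jm$, so that $D\le N\delta\le2D$. For $g$ in the shell, (3) and (5) show that a sum of at most $N$ terms $\log r_{g_{1/2}}(X_i)$ has mean at least $-5D$ and variance at most $8D$. By Chebyshev's inequality there is $y=y(M,\pi)>0$ such that this sum is below $-y$ with probability at most $\pi/(4\tau+4)$. Set $x_0=2y$.

Suppose that $q>\tau/J$. Then $J'=\lceil\tau/q\rceil$ satisfies $J'\le J$ and $J'q\le\tau+1$. Cut $X_1,\dots,X_N$ into $J$ blocks of length $m$. Call a block successful if some $g$ in the shell has log-likelihood ratio above $x_0$ on it. In that case, select such a $g$ using that block only.

One of the first $J'$ blocks is successful with probability at least $1-e^{-\tau}=1-\pi/4$. By independence, the probability that one of them is successful while the sum of $\log r_{g_{1/2}}(X_i)$ outside it is below $-y$ is at most $J'q\pi/(4\tau+4)\le\pi/4$. So, with probability at least $1-\pi/2$, some $g$ satisfies

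$$L_N(g_{1/2})>x_0/2-y=0,\qquad Nh^2(g_{1/2})>N\delta/32\ge M.$$

This contradicts $\mathbb P(R_N\le M)\ge\pi$. Hence $q\le\tau/J\le\tau m\delta/D$, and (8) holds.

With $m=1$, (8) gives $P(F_\delta>e^{x_0})\le\delta$, which is the second half of (R3). With $\delta=M/m$, it gives

$$\mathbb P(Y_m\le x_0)\ge\mathbb P(\Lambda_m\le x_0)\ge\pi/2\qquad\text{for all }m.\tag{9}$$

*Step 2: the means $\mathbb EY_n$ are bounded.* Let $\theta=\pi/8$ and $\kappa=(1+\theta)/(1-\theta)$. By (4),

$$\rho_g:=\frac1{1-\theta\sigma_g}=1+\frac\theta{1-\theta}\sigma_{g_{1-\theta}},\qquad\rho_g\ge\max\Big\{e^{\theta\sigma_g},\frac1{1+\theta}\Big\}.$$

Fix $n$, and let $W=\max_{m\le n}\mathbb EY_m\le n$ be attained at $m$. Inequality 1.1 gives $\log\mathbb Ee^{\theta Y_m}\le\theta\kappa W$, and therefore $\mathbb E(Y_m-\kappa W)_+\le1/\theta$. By (9),

$$W=\mathbb EY_m\le x_0+\kappa(1-\pi/2)W+1/\theta .$$

Since $\kappa(1-\pi/2)<1$, we obtain $\sup_n\mathbb EY_n\le W^*$ for some $W^*=W^*(M,\pi)$.

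*Step 3: negative drift.* Let $t=\pi/(W^*+1)$, $0<\delta\le2$ and $m=\lfloor16M/(t^2\delta)\rfloor+1$. If $h^2(g)\ge\delta$, then $mh^2(g_{t/2})>M$. On the event $\{R_m\le M\}$ we thus have

$$-1\ge L_m(g_{t/2})\ge tL_m(g_{1/2})\ge tS_m(g).$$

Hence $\mathbb E\sup_{h^2(g)\ge\delta}S_m(g)\le W^*-\pi/t=-1$. Cutting a sample of size $n$ into blocks of length $m$ and a remainder gives

$$\mathbb E\sup_{h^2(g)\ge\delta}S_n(g)\le W^*-\lfloor n/m\rfloor\le W^*+1-\frac{n\delta}{16Mt^{-2}+2}.$$

The case $\delta=0$ is Step 2, and the index set is empty for $\delta>2$. This proves (R3).

Now assume (R3), with $c\le1/4$ without loss of generality. The constants $C_1,C_2,\dots$ depend only on $K$ and $c$. Fix $n$ and $0<\varepsilon\le1/2$. Put

$$B=e^{A/\varepsilon},\qquad d(g)=Bh^2(g_{1/B}),$$

where $A\ge1+\log K$ will be chosen in Step 6, depending only on $K$ and $c$. By (3), $h^2(g)/(4B)\le d(g)\le2$. We slice the model according to $d$ because this quantity controls both the drift and the values of $r_g$ above $B$, with constants independent of $\varepsilon$.

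Among the densities with $r_g\ge\varepsilon$, let $\mathcal H_0$ consist of those with $nd(g)\le1$. For $j\ge1$, let $\mathcal H_j$ consist of those with $2^{j-1}<nd(g)\le2^j$. Fix a nonempty $\mathcal H_j$ and set

$$\delta=2^j/n,\qquad b=c(2^j-1)/(2n).$$

On $\mathcal H_j$ we have $b/c\le d(g)\le\delta$. In particular $b\le1/2$.

*Step 4: values of $r_g$ below $B$.* Let $\rho_g=(r_g\wedge B)^{1-\varepsilon}\ge\varepsilon$. Since $\varepsilon\log B\ge1$ and $B\ge2/\varepsilon$, (7) applies with $t=1/B$. Together with (R3) and $h^2(g_{1/B})\ge b/(cB)$, it gives

$$\mathbb E\sup_{\mathcal H_j}\sum_{i=1}^m(\rho_g(X_i)-1)\le2BK-mb\qquad\text{for all }m.$$

Inequality 1.1, applied to the functions $\rho_g/(1-b)$, yields

$$\mathbb E\sup_{\mathcal H_j}\prod_{i=1}^m\rho_g(X_i)\le(1-b)^me^{4BK/\varepsilon}.\tag{10}$$

*Step 5: values of $r_g$ above $B$.* For $l\ge1$, let $T=B^l$ and $r_{g,l}=r_g\mathbf 1\{T<r_g\le TB\}$. We prove that for every integer $s\ge1$,

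$$\mathbb E\sup_{\mathcal H_j}\prod_{i=1}^sr_{g,l}(X_i)\le(C_2\delta)^s\min\{B^s,e^{6BK}\}.\tag{11}$$

Let $U=\{\sup_{\mathcal H_j}r_g>T\}$ and $a=P(U)$. We may suppose $a>0$. For $g\in\mathcal H_j$, (3) gives $h^2(g_{1/T})\le\delta/T$, and then $h^2(g_{K/T})\le4K^2\delta/T$. Moreover $r_g>T$ implies $r_{g_{K/T}}>K$. By (R3),

$$a\le\bar a:=C_1\delta/T,\qquad C_1=4K^3 .$$

The left side of (11) is at most $(aTB)^s\le(C_1\delta B)^s$, which is the first bound.

For the second bound, put

$$\xi_g=\frac{r_g}T\wedge B,\qquad v_g=\frac{r_g-1}T=r_{g_{1/T}}-1,\qquad w_g=B\sigma_{g_{1/(TB)}}=\frac{v_g}{2+v_g/B}.$$

We have $w_g\ge\xi_g/3-1$ everywhere. On $U^c$ we have $|v_g|\le1$ and $w_g\ge(v_g-v_g^2)/2$. The mass of $g_{1/T}$ on $\{f=0\}$ is at most $h^2(g_{1/T})$, so $Pv_g\ge-\delta/T$. By (6),

$$P(v_g\mathbf 1_U)\le a+6\delta/T,\qquad P(v_g^2\mathbf 1_{U^c})\le6\delta/T.$$

It follows that $P(w_g\mathbf 1_{U^c})\ge-3\bar a$.

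In a sample of size $N$, choose a near maximizer $g\in\mathcal H_j$ of $\sum_i(\xi_g\mathbf 1_U)(X_i)$, using only the observations in $U$ and their indices. Given this information, the other observations have law $P(\cdot\mid U^c)$. Their expected contribution to $\sum_iw_g(X_i)$ is therefore at least $-3N\bar a$. Since $\sum_iw_g(X_i)\le BY_N$ and $\mathbb EY_N\le K$, we get

$$\mathbb E\sup_{\mathcal H_j}\sum_{i=1}^N(\xi_g\mathbf 1_U)(X_i)\le3BK+12N\bar a .$$

Take $N=\lceil4s/a\rceil\le5s/a$. By Chebyshev's inequality, at least $s$ observations fall in $U$ with probability at least $1/2$. Writing $\mathbb E_U$ for sampling from $P(\cdot\mid U)$, and $\theta=a/\bar a\le1$, we deduce

$$\mathbb E_U\sup_{\mathcal H_j}\sum_{i=1}^s\xi_g(X_i)\le6BK+120s/\theta .$$

Now $r_{g,l}\le(T/\theta)(1+\theta\xi_g)\mathbf 1_U$. Apply Inequality 1.1 under $P(\cdot\mid U)$ to the functions $1+\theta\xi_g$, with $\eta=1$. It bounds the left side of (11) by

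$$(aT/\theta)^se^{6BK+120s}=(C_1\delta)^se^{6BK+120s}.$$

This proves (11) with $C_2=e^{120}C_1$.

*Step 6: summation.* Since $B^{-\varepsilon}=e^{-A}$,

$$r_g^{1-\varepsilon}\le\rho_g+\sum_{l\ge1}e^{-Al}r_{g,l}.$$

Expand the product of the right side over $X_1,\dots,X_n$. Each term assigns $s_0$ observations to $\rho_g$ and $s_l$ observations to $r_{g,l}$. Bound its supremum by the product of the suprema over these groups, which are independent. The number of terms with given $(s_l)$ is at most $n^{n-s_0}/\prod_{l\ge1}s_l!$. Also $(1-b)^{s_0}\le2^{n-s_0}e^{-nb}$. With $\kappa_l=2C_22^je^{-Al}$, (10) and (11) give

$$\begin{aligned}
\mathbb E\sup_{\mathcal H_j}e^{(1-\varepsilon)L_n(g)}&\le e^{4BK/\varepsilon-nb}\prod_{l\ge1}\sum_{s\ge0}\frac{\kappa_l^s}{s!}\min\{B^s,e^{6BK}\}\\
&\le\exp\Big\{\frac{4BK}\varepsilon-nb+\sum_{l\ge1}\kappa_l+6BK\sum_{l\ge1}(\kappa_l\wedge1)\Big\}.
\end{aligned}$$

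Choose $A$ so that $4C_2e^{-A}\le c/4$. Then $\sum_l\kappa_l\le c2^j/4$. Moreover $\kappa_l\le2^{j+1-l}$, so $\sum_l(\kappa_l\wedge1)\le j+2$. Consequently

$$\begin{aligned}
\mathbb E\sup_{\mathcal H_j}e^{(1-\varepsilon)L_n(g)+cnd(g)/8}&\le\exp\Big\{\frac{4BK}\varepsilon+1+6BK(j+2)-\frac{c2^j}8\Big\}\\
&\le\exp\Big\{C_3B^2-\frac{c2^j}{16}\Big\},
\end{aligned}$$

where we used $1/\varepsilon\le B$ and $j\le2\cdot2^{j/2}$.

We now sum over $j$. For any $g\in\mathcal G$, the density $g_{1-\varepsilon}$ belongs to some $\mathcal H_j$, and $d(g_{1-\varepsilon})\ge h^2(g)/(64B)$. By (3),

$$\mathbb E\sup_{g\in\mathcal G}\exp\Big\{(1-\varepsilon)^2L_n(g)+\frac{c\,nh^2(g)}{512B}\Big\}\le\exp(C_4B^2).$$

Given $\varepsilon_0\in(0,1/2]$, take $\varepsilon=1-\sqrt{1-\varepsilon_0}\in[\varepsilon_0/2,1/2]$. Then $B\le e^{2A/\varepsilon_0}$, and (R4) follows. ∎

The next proposition shows that Theorem 2.1 covers assumption (B) of [5] and the assumptions of Theorem 2.4 of [15]. It also covers models with infinite Fisher information, where the scores $s_g$ are not defined.

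**Proposition 2.1** *The star hull of $\mathcal G$ satisfies (R1) in each of the following cases.*

*(i) All $g\in\mathcal G$ have $\int(g-f)^2/f\,d\nu<\infty$, and the set $\mathcal S$ of scores $s_g$ is $P$-Donsker with a square integrable envelope.*

*(ii) The functions $g-f$ span a subspace of $L^1(\nu)$ of finite dimension $k$. In this case one can take $\pi=1/2$ and $M$ depending only on $k$.*

**Proof.** (i) The star hull has the same scores, and we follow [5]. With $z=\sqrt n\|r_g-1\|_2$, the inequality $\log(1+u)\le u-u_-^2/2$ gives

$$L_n(g)\le z\sup_{s\in\mathcal S}\frac1{\sqrt n}\sum_{i=1}^ns(X_i)-\frac{z^2}2\inf_{s\in\mathcal S}\frac1n\sum_{i=1}^ns_-^2(X_i).$$

The supremum is $O_{\mathbb P}(1)$. The infimum converges in probability to $\inf_{\mathcal S}Ps_-^2$, by [12, Theorem 2.10.6 and Lemma 2.10.14]. This limit is positive by the proof of (5) in [5], which uses only the envelope. Since $nh^2(g)\le z^2$, (R2) holds.

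(ii) Let $\mathcal H$ be the set of densities in the hull with $nh^2(g)=M$. If it is empty, then $R_n\le M$. Otherwise, among bases $(g^j-f)_j$ of the span of $\mathcal H-f$ with $g^j\in\mathcal H$, choose one whose absolute determinant is at least half the supremum. Cramer's rule gives $|g-f|\le2\sum_j|g^j-f|$ on $\mathcal H$.

By (6), the class $\{\sqrt{r_g}-1:g\in\mathcal H\}$ has envelope $5\sum_j|\sqrt{r_{g^j}}-1|$, whose $L^2(P)$ norm is at most $5k\sqrt{M/n}$. It is a VC-subgraph class with index bounded in terms of $k$. For such a class, the expected supremum of the empirical process is at most a constant depending on $k$ times the norm of the envelope [12, Theorems 2.6.7 and 2.14.1]. Since $\log r\le2(\sqrt r-1)$,

$$\mathbb E\Big(\sup_{\mathcal H}L_n+M\Big)_+\le C(k)\sqrt M .$$

For $M=M(k)$ large, $L_n\le-1$ on $\mathcal H$ with probability at least $1/2$. On that event, (3) gives $R_n\le M$. ∎

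## 3 Iterated logarithm, level and power of the likelihood ratio test

We first make (R4) uniform in the sample size.

**Theorem 3.1** *Let $\mathcal G$ be star-shaped and satisfy (R1). For each $\lambda\in[1/2,1)$ there are $c_\lambda,C_\lambda>0$ such that, for all $x\ge0$,*

$$\mathbb P\big(\exists n\ge3,\ \exists g\in\mathcal G:\ \lambda L_n(g)+c_\lambda nh^2(g)\ge x+\log\log n\big)\le C_\lambda e^{-x}.$$

*In particular, almost surely, $\limsup_n\Lambda_n/\log\log n\le1$ and $R_n=O(\log\log n)$.*

**Proof.** Let $(1-\varepsilon)^3=\lambda$, $c_1=e^{-C/\varepsilon}$ and $\gamma=c_1\sqrt\varepsilon/6$, with $C$ as in (R4). Define

$$V_N=\sup_{g\in\mathcal G}\{(1-\varepsilon)L_N(g)+c_1Nh^2(g)\}.$$

By (R4), $\mathbb Ee^{V_N}$ is bounded in $N$. If $(1-\gamma)N\le n\le N$ and $r_g\ge\varepsilon$, then (5) gives

$$\mathbb E(V_N\mid X_1,\dots,X_n)\ge(1-\varepsilon)L_n(g)+c_1Nh^2(g)/2.\tag{12}$$

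Applying this to the densities $g_{1-\varepsilon}$ shows that the left side is at least

$$V_n'=\sup_{g\in\mathcal G}\{(1-\varepsilon)^2L_n(g)+c_1nh^2(g)/32\}.$$

By the inequalities of Jensen and Doob, the maximum of $V'_n$ over these $n$ is at least $y$ with probability at most $e^{-y}\mathbb Ee^{V_N}$. Use this on each range $(1-\gamma)^{-j}\le n<(1-\gamma)^{-j-1}$, with

$$y=x+(1-\varepsilon)^{-1}\log\max\{1,\gamma j\}.$$

For $n\ge3$ in that range, $(1-\varepsilon)y\le x+\log\log n$. The probabilities sum to at most $C_\lambda e^{-x}$. ∎

Now consider testing $f$ against $\mathcal G\setminus\{f\}$ by rejecting when $\Lambda_n\ge x$. We set $\Lambda_n=+\infty$ if an observation falls in $\{f=0\}$. Let $\alpha_n(x)$ be the level, and let $\mathbb P_g$ denote sampling from $g$.

**Theorem 3.2** *Let $\mathcal G$ be star-shaped and satisfy (R1).*

*(i) For all $n$ and $x\ge2$, $\alpha_n(x)\le\exp(-x+Cx/\log x)$. For every $g\in\mathcal G$ and every test $\psi$ of level at most $e^{-x-\sqrt x}$,*

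$$\mathbb P_g(\Lambda_n\ge x)\ge\mathbb E_g\psi-e^{-\sqrt x}.$$

*(ii) Suppose that $0<\int(g-f)^2/f\,d\nu<\infty$ for at least one $g\in\mathcal G$. If $x_n\to\infty$ and $x_n=o(n)$, then $x_n^{-1}\log\alpha_n(x_n)\to-1$, and the power tends to $1$ at every $g\in\mathcal G$ with $h(g)>0$.*

Thus, as $\alpha\to0$, a likelihood ratio test of level at most $\alpha$ has, up to $o(1)$, at least the power of the Neyman–Pearson test that knows $g$ and has level $\alpha^{1+o(1)}$. This holds uniformly in $n$ and $g$. Part (ii) gives the likelihood ratio test itself the property that [5, Theorem 4.1] obtained for a self-normalized score test, through the results of [2].

**Proof.** (i) The bound on the level is (2). For the power, note that $\Lambda_n\ge L_n(g)$, so $\mathbb E_g(\psi\mathbf 1\{\Lambda_n<x\})\le e^x\mathbb E\psi$.

(ii) We have $\mathbb P_g(\Lambda_n<x_n)\le e^{x_n/2}(1-h^2(g)/2)^n$, which gives the claim on the power. It remains to bound the level from below.

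Take $g$ as in the assumption, $u=r_g-1$ and $\eta>0$. Define $t=t_n\to0$ by $nt^2Pu^2=2(1+\eta)x_n$. Under $\mathbb P_{g_t}$, the variable $L_n(g_t)$ has mean $(1+\eta+o(1))x_n$, by dominated convergence. Its variance is $O(x_n)$, because $(1+w)\log^2(1+w)\le w^2$. It therefore lies in $[x_n,(1+2\eta)x_n]$ with probability tending to $1$. A change of measure gives $\alpha_n(x_n)\ge(1-o(1))e^{-(1+2\eta)x_n}$. ∎

## 4 The number of populations in a mixture with Markov regime

Let $(p_\theta)_{\theta\in\Theta}$ be densities, with $\Theta$ a separable metric space and $\theta\mapsto p_\theta(x)$ continuous for every $x$. Let $\mathcal G_p$ be the set of mixtures of at most $p$ of them.

Let $(Z_i)$ be a stationary irreducible Markov chain on $\{\theta_1,\dots,\theta_k\}$ with stationary weights $w_j$. Given the chain, the $X_i$ are independent with densities $p_{Z_i}$. Their marginal density is $f=\sum_jw_jp_{\theta_j}$.

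Let $p_0$ be the least $p$ with $f\in\mathcal G_p$, and let $\bar p\ge p_0$ be a known bound. As in [5], $\hat p$ maximizes over $1\le p\le\bar p$ the penalized marginal likelihood

$$\sup_{g\in\mathcal G_p}\sum_{i=1}^n\log g(X_i)-a_n(p).$$

Put $\Delta_n=\min_{p<\bar p}(a_n(p+1)-a_n(p))$. We make two assumptions.

**(M1):** $a_n(p)=o(n)$ for each $p$, and $\inf_{g\in\mathcal G_p}h(g)>0$ for $p<p_0$.

**(M2):** the star hull of $\mathcal G_{\bar p}$ satisfies (R1) for an *independent* sample from $f$.

This hull lies in $\mathcal G_{\bar p+p_0}$, so (R1) for that model is enough. By Proposition 2.1, (M2) also follows from the mixing entropy condition (A3) of [5].

**Theorem 4.1** *Assume (M1) and (M2). If $\Delta_n\to\infty$, then $\hat p\to p_0$ in probability. If $\Delta_n/\log\log n\to\infty$, the convergence is almost sure. For independent observations, $\liminf\Delta_n/\log\log n>1$ suffices for almost sure convergence.*

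**Proof.** Let $\mathcal G$ be the hull. We show that, for some $c>0$,

$$\sup_{g\in\mathcal G}\{L_n(g)+cnh^2(g)\}\ \text{ is }O_{\mathbb P}(1)\text{, and almost surely }O(\log\log n).\tag{13}$$

Compare the criterion at $p$ with its value at $p_0$. For $p>p_0$ the difference is at most $\Lambda_n-\Delta_n$. For $p<p_0$, (13) bounds it by $-cn\inf_{\mathcal G_p}h^2+o(n)$. The theorem therefore follows from (13) and Theorem 3.1.

To prove (13), take independent infinite lists of independent variables, the $j$th list having density $p_{\theta_j}$. Construct $X_i$ by reading the next entry of the list indicated by $Z_i$. Read the same lists again from the beginning, using new independent labels with law $(w_j)$. This produces an independent sample from $f$. Compute $V_N$ on that sample, with $V_N$, $c_1$ and $\gamma$ defined as in section 3 for $\varepsilon=1/2$.

Let $n_j$ count the visits of $Z_1,\dots,Z_n$ to $\theta_j$, and put $e_n=\max_j|n_j-nw_j|$. Let $N_j$ be the corresponding counts for the first $N$ new labels. The event

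$$E_N=\Big\{\max_j|N_j-Nw_j|\le\sqrt{2N}\Big\}$$

has probability at least $1/2$, and is independent of the chain and the lists.

Suppose that $(1-\gamma)N\le n\le(1-\gamma/2)N$ and $e_n+\sqrt{2N}\le\gamma N\min_jw_j/2$. On $E_N$, the second sample then consists of $X_1,\dots,X_n$ and of $N_j-n_j\ge0$ fresh entries from each list. Moreover $|N_j-n_j-(N-n)w_j|\le e_n+\sqrt{2N}$.

If $r_g\ge1/2$, then (5) and $p_{\theta_j}\le f/w_j$ give $|\int p_{\theta_j}\log r_g\,d\nu|\le C'h(g)$. Let $\mathcal F_n$ be generated by the whole chain and $X_1,\dots,X_n$. The computation of (12) becomes

$$\mathbb E(V_N\mid\mathcal F_n,E_N)\ge\tfrac12L_n(g)+\tfrac12c_1Nh^2(g)-kC'(e_n+\sqrt{2N})h(g).$$

Completing the square and passing to the densities $g_{1/2}$, we obtain

$$\sup_{g\in\mathcal G}\Big\{\frac{L_n(g)}4+\frac{c_1nh^2(g)}{64}\Big\}\le\log\mathbb E(e^{V_N}\mid\mathcal F_n,E_N)+C''\Big(1+\frac{e_n^2}n\Big).$$

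The conditional expectation on the right is a martingale in $n$, whose mean is bounded uniformly in $N$. Its logarithm is thus $O_{\mathbb P}(1)$. Take a geometric sequence of values of $N$ whose ranges cover all large $n$. Doob's inequality and the Borel–Cantelli lemma show that the logarithm is almost surely $O(\log\log n)$.

For a finite irreducible chain, $e_n^2/n$ is $O_{\mathbb P}(1)$ and almost surely $O(\log\log n)$. In particular the condition imposed on $e_n$ holds eventually, and (13) follows. ∎

## 5 Three examples

Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at an extra point, and let $f=\mathbf 1_{[0,1]}$. A function $r\ge0$ on $[0,1]$ with $\int r\le1$ defines a density, the remaining mass being placed at the extra point.

We use one occupancy bound. Let $N^*$ be the largest number of observations in one cell of a family of disjoint cells of length $b$. Counting pairs in a common cell gives $\mathbb E(N^*-1)_+^2\le n^2b$, so

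$$\mathbb E(N^*-1)_+\le n\sqrt b.\tag{14}$$

**Proposition 5.1**

*(i) There are a star-shaped model satisfying (R1), a constant $c>0$ and a sequence $x_k\to\infty$ such that $\sup_n\mathbb P(\Lambda_n\ge x_k)\ge\exp(-x_k+cx_k/\log x_k)$.*

*(ii) There is a star-shaped model with $\mathbb P(\Lambda_n>0)\to0$ and $\sup_n\mathbb P(\Lambda_n\ge k)\ge1/(2k^2)$ for all integers $k\ge2$.*

*(iii) There is a model, not star-shaped, that satisfies (R2) and has $\mathbb P(\Lambda_1\ge x)=(x+3)^{-2}$ for $x>0$.*

**Proof.** (i) Take disjoint intervals $A_i$ of length $a_i=1/i!$, for $i\ge2$. Cut $A_i$ into cells of equal length $b_i$, with $i\sqrt{b_i}\le2^{-i}a_i$. Let $\mathcal G$ be the star hull of the densities defined by the finite sums

$$r=\sum_i\frac{\mathbf 1_{C_i}}{36a_i},\qquad C_i\text{ a union of at most }i\text{ cells of }A_i .$$

We first check (R1). Let $I$ be the largest $i$ with $na_i\ge1/4$. With probability at least $2/3$, no observation falls in $\bigcup_{i>I}A_i$. Let $N_I$ be the number of observations in $A_I$, and $N_i^*$ the largest cell count in $A_i$. Put

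$$\zeta=\frac{N_I}{na_I}+\sum_{i<I}\frac{iN_i^*}{na_i}.$$

By (14) and $\sum_{i<I}i\cdot i!\le I!$, we have $\mathbb E\zeta\le1+4+1=6$. So, with probability at least $1/3$, every $r$ satisfies $\sum_mr(X_m)\le n\zeta/36\le n/2$. On that event the corresponding densities satisfy

$$L_n(g_t)\le-nt/2\le-nh^2(g_t)/4,$$

and $R_n\le4$.

For the lower bound, fix an integer $J\ge72e^3$. For large $k$, let $n=k!$ and $t=Jk/n\le1/2$. Let $E$ be the event that each of $A_{k+1},\dots,A_{k+J}$ contains exactly $k$ observations. The multinomial formula gives

$$\mathbb P(E)\ge\frac12\prod_{i=k+1}^{k+J}\Big(\frac{na_i}{2k}\Big)^k .$$

On $E$, choose the $C_i$ to cover these observations. Since $n\log(1-t)\ge-2Jk$,

$$\Lambda_n\ge x_k:=k\sum_{i=k+1}^{k+J}\log\frac t{36a_i}-2Jk .$$

Hence $x_k+\log\mathbb P(E)\ge Jk(\log(J/72)-2)-1\ge Jk-1$. Finally $x_k\sim\frac12J(J+3)k\log k$, so $x_k/\log x_k$ has order $k$.

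(ii) For $k\ge2$, let $n_k=\lceil e^k\rceil$, and let $B_k$ be an interval of length $1/(k^2n_k)$. Cut $[0,1]$ into cells of equal length $b_k$, with $4n_k\sqrt{b_k}\le k^{-2}$. The $k$th family consists of the functions $r=(1+e^k\mathbf 1_{B_k})\mathbf 1_C$, where $C$ is a union of at most $n_k$ cells. Let $\mathcal G$ be the star hull of all the families, and $\Lambda_{n,k}$ the statistic for the hull of the $k$th.

If $n\le4n_k$, then $\Lambda_{n,k}>0$ requires an observation in $B_k$. If $n>4n_k$, it requires $\sum_ir(X_i)>n$ for some $r$, and hence

$$n_k(N^*-1)+e^k\#\{i:X_i\in B_k\}>3n/4.$$

By (14), the left side has mean at most $5n/(4k^2)$. In both cases $\mathbb P(\Lambda_{n,k}>0)\le4/k^2$.

For fixed $k$ this probability tends to $0$, because the family is finite and each of its members has $\int r<1$. Dominated convergence gives $\mathbb P(\Lambda_n>0)\to0$. However, for $n=n_k$ the set $C$ can cover the whole sample. Then $\Lambda_n\ge k$ as soon as $B_k$ is hit, which has probability at least $1-e^{-1/k^2}\ge1/(2k^2)$.

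(iii) Let $\varphi(x)=\exp(x^{-1/2}-3)$. Take $f$ together with the densities defined by $\varphi\mathbf 1_C$, where $C$ is a finite union of intervals with rational endpoints and $\int_C\varphi\le1$. Then

$$\sup_{g\ne f}L_n(g)=\sum_{i=1}^n(X_i^{-1/2}-3),$$

which tends almost surely to $-\infty$. Both claims follow. ∎

## 6 Proof of inequalities 1.1 and 1.2

We use the modified logarithmic Sobolev inequality of the entropy method [4, Theorem 6.6]. Let $Z$ be a bounded function of independent variables $X_1,\dots,X_m$, let $Z^{(i)}$ be a bounded function not depending on $X_i$, and put $D_i=Z-Z^{(i)}$. If $Q$ has density $e^Z/\mathbb Ee^Z$, then

$$\mathbb E_QZ-\log\mathbb Ee^Z\le\sum_{i=1}^m\mathbb E_Q\big[D_i-(1-e^{-D_i})\big].\tag{15}$$

Boucheron and Massart [3] applied concentration methods to the Wilks phenomenon for bounded contrasts. The idea of concluding by monotonicity in a dilation parameter appears, in the Gaussian case, in Mourtada's proof of McMullen's inequality [10].

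By monotone convergence we may assume that $\mathcal R$ is finite and that its elements are bounded. We may also assume $\eta<1$, the case $\eta=1$ following by a limit. Write $u=(\rho-1)/(1-\eta)\ge-1$. For $0\le t<1$, set

$$Z_m(t)=\max_u\sum_{i=1}^m\log(1+tu(X_i)),\qquad H(t)=\max_{0\le m\le n}\log\mathbb Ee^{Z_m(t)} .$$

The function $H$ is nonnegative, locally Lipschitz and right differentiable, with $H(0)=0$. Below, primes denote right derivatives. We claim that

$$t(1-t)H'(t)\le H(t).\tag{16}$$

It suffices to prove this bound for the derivative of $\log\mathbb Ee^{Z_m}$, for each $m$ attaining the maximum at $t$. For $m=0$ it is trivial. For $m\ge1$, let $Z=Z_m(t)$, and let $Z^{(i)}$ be the same maximum with $X_i$ omitted. Choose a maximizer $\hat u$ for which

$$Z_m'(t)=\sum_{i=1}^m\frac{\hat u(X_i)}{1+t\hat u(X_i)}.$$

Then $\log(1-t)\le D_i\le\log(1+t\hat u(X_i))$. The choice of $m$ gives

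$$\mathbb E_Q(1-e^{-D_i})=1-\frac{\mathbb Ee^{Z_{m-1}(t)}}{\mathbb Ee^{Z_m(t)}}\ge0 .$$

So (15) remains true when $1-e^{-D_i}$ is multiplied by $1-t$. The function $z\mapsto z-(1-t)(1-e^{-z})$ is nondecreasing on $[\log(1-t),\infty)$. We may therefore replace $D_i$ by its upper bound, which gives

$$\mathbb E_QZ-H(t)\le\mathbb E_QZ-t(1-t)\,\mathbb E_QZ_m'(t).$$

Since $\mathbb E_QZ_m'(t)$ is the derivative of $\log\mathbb Ee^{Z_m}$, this proves (16).

By (16), $H(t)(1-t)/t$ is nonincreasing. Its limit at $0$ is

$$H'(0)=\max_{0\le m\le n}\mathbb E\max_u\sum_{i=1}^mu(X_i).$$

Taking $t=1-\eta$ proves Inequality 1.1.

We now check (7). With $u=r_g-1$, its right side is $(1-\varepsilon)u/(1+tu/2)$, which increases with $u$. It is thus enough to treat $-1<u\le B-1$. The right side minus the left side vanishes at $u=0$, and its derivative has the sign of

$$\varepsilon\log(1+u)-2\log(1+tu/2).$$

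For $0\le u\le B-1$, concavity gives

$$\varepsilon\log(1+u)\ge\varepsilon u(\log B)/B\ge tu\ge2\log(1+tu/2).$$

For $-1<u\le0$,

$$\varepsilon\log(1+u)\le\varepsilon u\le2tu\le2\log(1+tu/2).$$

The difference is therefore minimal at $0$, and (7) holds.

Finally, let $\varepsilon=1-\sqrt\lambda\ge(1-\lambda)/2$ and $\rho_g=(r_{g_{1-\varepsilon}}\wedge B)^{1-\varepsilon}\ge\varepsilon$. By concavity, $\log\rho_g\ge\lambda\log(r_g\wedge B)$. Since $B\ge3$, (7) applies with $t=\varepsilon/B$ and gives

$$\sum_{i=1}^m(\rho_g(X_i)-1)\le\frac{2B}\varepsilon Y_m .$$

Moreover $Y_m\le\Lambda_m^B$, by (4) and $\sigma_g\le1\le\log B$. Inequality 1.1 with $\eta=\varepsilon$ yields

$$\log\mathbb Ee^{\lambda\Lambda_n^B}\le\frac{2B}{\varepsilon^2}\max_{m\le n}\mathbb E\Lambda_m^B,$$

which proves Inequality 1.2. ∎
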